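# Two moves are enough: a short proof of the Soeiro–Pinto existence theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two identical firms with no costs that compete in prices for a fully covered market. Consumers form two groups of equal size, linked by linear, nonnegative network effects with a nonsingular interaction matrix. Soeiro and Pinto (2023) found a condition on this matrix under which there is a pure price equilibrium where both firms profit and demand is locally linear and decreasing. We give a short, self-contained proof of their theorem, with the same condition and the same prices. A best-response procedure with at most two moves replaces the analysis of the demand correspondence. We also prove that the condition is necessary for a pure price equilibrium where both firms profit, provided consumer choices are continuous at the equilibrium prices.

## 1. Introduction

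A firm selling the same product as its rival is always tempted to undercut it. Positive network effects strengthen the temptation, because each customer won makes the next one easier to win. Nevertheless, Soeiro and Pinto (2023) showed that two groups of consumers who influence each other in a suitably asymmetric way can sustain positive prices, with demand responding gradually to small price changes.

How much do we need to know about the consumers' game to prove this? In this note, we show that it suffices to know how far a firm must cut its price before both groups come over to it.

### 1.1 Motivation

Firms set prices first and consumers choose afterwards. The consumers' game may have several equilibria, so demand is determined by a *selection*, which picks one equilibrium for each pair of prices. If any selection is acceptable, positive profits are easy to obtain (Remark 1). The interest lies in what Soeiro and Pinto call *Hotelling selections*, after Hotelling (1929), for which demand is continuous and decreasing around the equilibrium prices. Their construction produces such a selection, so we include this property in the statement we prove.

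### 1.2 Soeiro and Pinto's solution

Local price equilibria with group network effects appear in Soeiro and Pinto (2021). The passage to a global equilibrium is Theorem 2 of Soeiro and Pinto (2023), and theirs is the only earlier proof we know.

That proof starts from a characterization of local equilibria. It handles larger deviations through a claim about the lowest equilibrium demand. The claim draws on a computation of price thresholds for the classes of consumer equilibria: it separates parameter cases and checks that the intervals where suitable classes exist leave no gap. Nash's existence theorem supplies the selection at the remaining prices.

### 1.3 A different approach

We place all consumers with the rival of the deviating firm and let the groups leave, one at a time, when they strictly prefer to. The procedure stops at a consumer equilibrium whatever the prices are. Hence there are no classes of equilibria to compute, no intervals to match, and no need for a fixed point theorem. The constant in the theorem is read off the inequalities that allow the two moves.

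The procedure is the monotone best-response iteration of Topkis (1979); see also Milgrom and Roberts (1990). Aoyagi (2018) uses extremal buyer equilibria against deviating sellers in Bertrand competition on a graph. From Soeiro and Pinto we keep the local demand, the candidate price, the idea of answering large deviations with an unfavorable equilibrium, and the final bound on deep price cuts. Our contribution is to show that the iteration does all the remaining work. None of the cited results is assumed in the proofs.

Section 2 contains the model and the complete existence proof, and Section 3 discusses it. The appendix serves only for the converse.

## 2. Main results

### 2.1 Two groups of consumers

Firms $a$ and $b$ have no costs and set prices $\mathbf p=(p^a,p^b)\in\mathbb R_{\ge0}^2$. There are two groups of consumers, each a continuum of mass one, and every consumer buys from one of the firms. If $\sigma_i$ is the fraction of group $i$ choosing $a$, demands are $D^a=\sigma_1+\sigma_2$ and $D^b=2-D^a$, and profits are $\Pi^j=p^jD^j$.

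A game is given by a matrix $M_\alpha=(\alpha_{ik})_{i,k=1,2}$, with $\alpha_{ik}\ge0$ and $\det M_\alpha\ne0$ throughout. A member of group $i$ obtains

$$-p^a+\alpha_{i1}\sigma_1+\alpha_{i2}\sigma_2 \ \text{ at } a,\qquad -p^b+\alpha_{i1}(1-\sigma_1)+\alpha_{i2}(1-\sigma_2)\ \text{ at } b.$$

Let $t=p^b-p^a$ be the *discount* offered by $a$. The gain from choosing $a$ over $b$ is

$$g_i=t+\alpha_{i1}(2\sigma_1-1)+\alpha_{i2}(2\sigma_2-1).\tag{1}$$

A profile $\boldsymbol\sigma\in[0,1]^2$ is a *consumer equilibrium* if $g_i\ge0$ whenever $\sigma_i>0$, and $g_i\le0$ whenever $\sigma_i<1$. A *selection* assigns a consumer equilibrium to every $\mathbf p$. A subgame-perfect equilibrium in pure prices, or simply an *equilibrium*, is a selection together with a pair of prices from which neither firm gains by deviating.

The constants of Soeiro and Pinto are as follows. First,

$$\kappa_1=\frac{\alpha_{22}-\alpha_{12}}{\det M_\alpha},\qquad \kappa_2=\frac{\alpha_{11}-\alpha_{21}}{\det M_\alpha}$$

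solve $M_\alpha\boldsymbol\kappa=(1,1)^{\mathsf T}$. As $M_\alpha$ is nonnegative, some $\kappa_i$ is positive, and we label the groups so that $\kappa_1>0$. Second, writing $r_i=\alpha_{i1}+\alpha_{i2}$,

$$\lambda=\begin{cases} r_1 & \text{if } \det M_\alpha>0,\\ \max\{r_2,\ \alpha_{11}-\alpha_{12}\} & \text{if } \det M_\alpha<0.\end{cases}$$

No row of $M_\alpha$ vanishes, so $r_1$, $r_2$ and $\lambda$ are positive.

### 2.2 Results

We use two consumer equilibria.

**The split.** On the strip $P=\{\mathbf p:\ |\kappa_i t|<1,\ i=1,2\}$, let

$$\sigma_i=\tfrac12(1-\kappa_it),\qquad i=1,2.\tag{2}$$

Both groups split, that is, $0<\sigma_i<1$. By (1), $g_i=t-t=0$, so this is a consumer equilibrium.

**The cascade.** Given any prices, place both groups at $b$. While some group at $b$ has $g_i>0$, move that whole group to $a$, taking the lower index if both qualify. This stops after at most two moves. At the end, groups at $b$ have $g_i\le0$. Groups at $a$ still have $g_i>0$, because by (1) a move lowers no gain. The result is therefore a consumer equilibrium, which we call the *cascade from $b$*. Exchanging the firms defines the cascade from $a$.

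**Lemma 1.** *Suppose $\kappa_1+\kappa_2<0$. The cascade from $b$ gives $D^a=0$ if $t\le0$, and $D^a\le1$ if $t\le\lambda$.*

*Proof.* Initially $g_i=t-r_i$, so a first move requires $t>\min\{r_1,r_2\}>0$. While group 1 is at $b$, we have $g_1\le t-\alpha_{11}+\alpha_{12}$. Thus both groups move only if

$$t>\min\{r_1,r_2\}\quad\text{and}\quad t>\alpha_{11}-\alpha_{12}.\tag{3}$$

Now $r_2-r_1=(\kappa_1-\kappa_2)\det M_\alpha$ and $\kappa_1>0>\kappa_2$. So the minimum is $r_1$ when the determinant is positive and $r_2$ when it is negative, and (3) gives $t>\lambda$. ∎

The next statement is Theorem 2 of Soeiro and Pinto (2023), together with the prices and local demand that their proof provides.

**Theorem 1.** *Suppose $\kappa_1+\kappa_2\le-1/\lambda$, and let*

$$p^*=\frac{2}{|\kappa_1+\kappa_2|}.$$

*The game $M_\alpha$ has an equilibrium with prices $(p^*,p^*)$ in which each firm earns $p^*>0$. Its selection is the split (2) on all of $P$, where each firm's demand is linear and decreasing in its own price.*

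*Proof.* The hypothesis gives $\kappa_1+\kappa_2=-2/p^*$ and $p^*\le2\lambda$. On $P$, select the split, so that $D^a=1+t/p^*$ and $D^b=1-t/p^*$. Outside $P$, select the cascade from $b$ if $p^b=p^*$, and the cascade from $a$ otherwise.

At $(p^*,p^*)$ each firm earns $p^*$. The selection treats unilateral deviations of the two firms symmetrically, so let $a$ deviate to $p^*-t\ge0$, with $t\ne0$. If prices remain in $P$, then

$$\Pi^a=(p^*-t)\Big(1+\frac t{p^*}\Big)=p^*-\frac{t^2}{p^*}<p^*.$$

Otherwise, Lemma 1 gives

$$\Pi^a\le\begin{cases}0&\text{if } t<0,\\ p^*-t&\text{if } 0<t\le\lambda,\\ 2(p^*-t)&\text{if } t>\lambda.\end{cases}$$

Each bound is less than $p^*$, the last because $t>\lambda\ge p^*/2$. ∎

This completes the existence proof. We close the section with a converse.

**Theorem 2.** *Suppose the game $M_\alpha$ has an equilibrium where both firms have positive profit and the selection is continuous at the equilibrium prices. Then $\kappa_1+\kappa_2\le-1/\lambda$, the prices are $(p^*,p^*)$, and the selection is the split in a neighborhood of those prices.*

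The description of the prices and of the selection corresponds to Theorem 1 of Soeiro and Pinto (2023). They assert the necessity of the bound in a footnote, without proof. We prove both in the appendix. Small deviations determine the prices, and a discount just above $\lambda$ then forces the bound.

## 3. Discussion

What does $\lambda$ measure? When $\kappa_1+\kappa_2<0$, it is the largest discount at which the more expensive firm keeps some customers in some consumer equilibrium. This follows from Lemma 1 and Claim 1 in the appendix. The two lines in its definition correspond to the two orders in which the groups can leave. Taking the whole market doubles a firm's sales, and the condition $p^*\le2\lambda$ says that to be sure of taking it the firm must give up more than half of its price.

The cascade also shows why Theorem 2 needs continuity.

**Remark 1.** If the selection is unrestricted, every game $M_\alpha$ has an equilibrium where both firms profit. Take $0<p\le2\min\{r_1,r_2\}$ and select $(\frac12,\frac12)$ at $(p,p)$. Elsewhere, select the cascade from $b$ if $p^b=p$, and from $a$ otherwise. A deviating firm sells only if its discount exceeds $\min\{r_1,r_2\}\ge p/2$, and then it earns less than $p$.

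### 3.1 Illustrative example

Consider the following game from Soeiro and Pinto (2023):

$$M_\alpha=\begin{pmatrix}7&4\\1&0\end{pmatrix},\qquad \boldsymbol\kappa=\big(1,-\tfrac32\big),\qquad \lambda=3,\qquad p^*=4.$$

A firm deviating with $|t|<2/3$ faces the split and earns $4-t^2/4$. Outside that range it faces the cascade and sells nothing if $t\le1$. For $1<t\le3$, group 2 moves and profit is below $3$. For $t>3$, group 1 follows and profit is below $2$.

If we lower $\alpha_{11}$ from $7$ to $6$, then $\lambda=2$ and $p^*=8$. A firm charging $5$ now takes both groups and earns $10$, so the candidate equilibrium fails.

## 4. Concluding remark

The proof separates two roles of the interaction matrix. Its inverse determines the slope of demand along the split, and hence the price. Its nonnegativity makes the cascade monotone, which controls every deviation outside the strip. The condition of Soeiro and Pinto compares the price obtained from the first with the discount obtained from the second.

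## Appendix. Proof of Theorem 2

Let $\mathbf p$ be the equilibrium prices and $\mathbf x$ the profile selected there. Both prices and both demands are positive.

**Both groups split.** Let $a$ raise its price by a small $\varepsilon>0$, and write the newly selected profile as $\mathbf x+\mathbf h$. As $a$ does not gain, $h_1+h_2<0$. By continuity, $\mathbf h\to0$ as $\varepsilon\to0$.

For small $\varepsilon$, a group with $h_i\ne0$ is indifferent both before and after the change. It is indifferent before because a strict preference would persist and force $h_i=0$. It is indifferent after because $x_i+h_i$ is close to $x_i$ but different from it, and so lies in $(0,1)$. Subtracting the two equations $g_i=0$, we obtain

$$2(\alpha_{i1}h_1+\alpha_{i2}h_2)=\varepsilon\qquad\text{whenever } h_i\ne0.$$

If only $h_i$ were nonzero, we would have $h_i<0$ and $2\alpha_{ii}h_i=\varepsilon$, which is impossible. So both are nonzero and $\mathbf h=\varepsilon\boldsymbol\kappa/2$. It follows that $\kappa_1+\kappa_2<0$ and $\mathbf x+\varepsilon\boldsymbol\kappa/2\in(0,1)^2$.

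The same argument for $b$ gives $\mathbf x-\varepsilon\boldsymbol\kappa/2\in(0,1)^2$, so the midpoint $\mathbf x$ lies in $(0,1)^2$. By continuity, both groups split near $\mathbf p$. There $g_1=g_2=0$, and the unique solution of this system is (2).

**Prices.** Near $\mathbf p$, demands are therefore $D^a=1+t/p^*$ and $D^b=1-t/p^*$. The first-order conditions read $p^a=p^*+t$ and $p^b=p^*-t$. Hence $t=p^b-p^a=-2t$, so $t=0$. Thus $\mathbf p=(p^*,p^*)$ and each firm earns $p^*$.

**The bound.** We use the following claim.

**Claim 1.** *If $\kappa_1+\kappa_2<0$ and $t>\lambda$, the only consumer equilibrium is $(1,1)$.*

If $p^*>2\lambda$, then by the claim any discount $t\in(\lambda,p^*/2)$ earns firm $a$ the profit $2(p^*-t)>p^*$, a contradiction. So $p^*\le2\lambda$, that is, $\kappa_1+\kappa_2\le-1/\lambda$. ∎

*Proof of Claim 1.* Take any consumer equilibrium. If $\det M_\alpha<0$, then $g_2\ge t-r_2>0$, so $\sigma_2=1$. This gives $g_1\ge t-\alpha_{11}+\alpha_{12}>0$, so $\sigma_1=1$.

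If $\det M_\alpha>0$, then $g_1\ge t-r_1>0$, so $\sigma_1=1$. This gives

$$g_2\ge t+\alpha_{21}-\alpha_{22}>r_1+\alpha_{21}-\alpha_{22}=2\alpha_{11}-(\kappa_1+\kappa_2)\det M_\alpha>0,$$

so $\sigma_2=1$. ∎
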